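# Adversarially Robust PAC Learning with an Optimal Square-Root Occam Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite class $\mathcal H$ can be learned robustly to test-time perturbations from $O(\log|\mathcal H|/\epsilon)$ examples, by Occam's razor. The standard lower bound is $\Omega(s/\epsilon)$, where $s$ is the robust shattering dimension of Montasser, Hanneke, and Srebro. We prove that the geometric mean of the two always suffices. In the realizable setting, for any label space and any perturbation map, the sample complexity is
$$O\left(\frac{\sqrt{s\log|\mathcal H|}+\log(1/\delta)}{\epsilon}\right).$$
This is optimal in the worst case, even for binary labels.

We use this bound to determine the price of robustness in multiclass learning. For classes with DS dimension $d$ and $M$ members, and at most $k$ perturbations per instance, the worst-case sample complexity is
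$$\Theta\left(\frac{\min\{\sqrt{d\log M},\ d\log(2k)\}+\log(1/\delta)}{\epsilon}\right).$$
The square-root upper bound comes from an entropy argument, and the lower bounds from an explicit system of parity constraints.

## 1 Introduction

We show that, for a fixed robust shattering dimension, the sample complexity of robust learning grows at most as the square root of the description length of the class, and that this rate is attained.

**Background.** Small changes to an input can change the output of an accurate classifier [Sze14]. For binary classification, the worst-case statistical cost of preventing this was recently settled: a class of VC dimension $d$ is robustly learnable at the ordinary PAC rate under every perturbation map [Mon26, HS26]. Ordinary multiclass learning was settled at about the same time, with the DS dimension in the role of the VC dimension [Pab26a]. Neither result determines the cost of robustness when there are many labels, or when the perturbations make the VC dimension an overestimate.

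**Formal framework.** Fix a class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ and a known perturbation map $\mathcal U:\mathcal X\to2^{\mathcal X}$. A classifier $f$ is *robustly correct* on $(x,y)$ if $f(z)=y$ for all $z\in\mathcal U(x)$. Its robust error $R(f)$ is the probability that this fails for $(x,y)\sim\mathcal D$. We work in the realizable setting, where some member of $\mathcal H$ has robust error zero. Let $\mathbf m_{\mathcal H,\mathcal U}(\epsilon,\delta)$ be the least number of examples from which some learner achieves robust error at most $\epsilon$, with probability at least $1-\delta$, for every realizable $\mathcal D$.

Two examples $(x,y)$ and $(x',y')$ *conflict* if $y\ne y'$ and $\mathcal U(x)\cap\mathcal U(x')\neq\varnothing$. No classifier is robustly correct on both. A sequence of conflicting pairs is *shattered* if, however one example is chosen from each pair, some $h\in\mathcal H$ is robustly correct on all the chosen examples. The *robust shattering dimension* $\dim_{\mathcal U}(\mathcal H)$ is the length of the longest shattered sequence. It is at most the Natarajan dimension, and hence at most the DS dimension.

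**The central question.**

> *How far can the sample complexity of robust learning exceed what shattering predicts? In particular, how much harder is robust multiclass learning than ordinary multiclass learning?*

**Prior work.** Montasser, Hanneke, and Srebro [MHS19] introduced $s=\dim_{\mathcal U}(\mathcal H)$ for binary labels. They proved the lower bound $\Omega(s/\epsilon)$ and asked whether this dimension also controls learnability. They later characterized the sample complexity of each binary pair $(\mathcal H,\mathcal U)$, up to logarithmic factors, through orientations of a global one-inclusion graph [MHS22]. Their parameter is not bounded by any function of $s$ alone.

The explicit general upper bounds use $\log|\mathcal H|$ or, for binary labels, the VC dimension [Mon26, HS26], which can be equally large. For multiclass problems, Xu and Liu [XL22] give upper and lower bounds through adversarial versions of the graph and Natarajan dimensions, respectively.

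**Our contributions.** Our main result holds for every finite class and every perturbation map.

**Theorem 1 (Main result).** *There is a universal constant $C$ with the following property. Let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ be finite, let $\mathcal U$ be arbitrary, and put $s=\dim_{\mathcal U}(\mathcal H)$. There is a deterministic learner such that, for every realizable $\mathcal D$, every $m\ge2$, and every $\delta\in(0,1)$, its output $\widehat h$ on $m$ i.i.d. examples satisfies, with probability at least $1-\delta$,*
$$R(\widehat h)\le C\,\frac{\sqrt{s\log|\mathcal H|}+\log(1/\delta)}{m}.$$

The next theorem shows that the square root cannot be improved. It also gives the exact dependence on the number of perturbations.

**Theorem 2 (Optimal rates).** *Let $\epsilon,\delta\in(0,1/8]$. Over each of the following families of pairs $(\mathcal H,\mathcal U)$, the largest value of $\mathbf m_{\mathcal H,\mathcal U}(\epsilon,\delta)$ is $\Theta\big((Q+\log(1/\delta))/\epsilon\big)$, with universal constants.*

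*(a) Multiclass classes with $\operatorname{DS}(\mathcal H)\le d$, $|\mathcal H|\le M$, and $|\mathcal U(x)|\le k$ for all $x$, where $d,k\ge1$ and $M\ge2^d$. Here*
$$Q=\min\{\sqrt{d\log M},\ d\log(2k)\}.$$

*(b) Binary classes with $\dim_{\mathcal U}(\mathcal H)\le s$, $\operatorname{VC}(\mathcal H)\le d$, and $|\mathcal H|\le M$, where $s\ge1$, $d\ge2s$, and $M\ge2^s$. Here*
$$Q=\min\{\sqrt{s\log M},\ d\}.$$

Ordinary multiclass learning is the case $k=1$, where $Q=\Theta(d)$. Robustness therefore multiplies the dimension term by $\min\{\sqrt{\log(M)/d},\log(2k)\}$ in the worst case. For binary classes measured by their VC dimension, the corresponding factor is constant.

### 1.1 Technical Overview

We first give the lower-bound constructions with complete proofs, since they explain the square root. We then outline the upper bound.

**A parity gadget.** For $r\ge1$, let $G_r$ be the set of pairs $g=(y,C)$, where $y\in\mathbb F_2^r$ and $C=(C_{ij})_{i\ne j}$ has entries in $\mathbb F_2$, such that
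$$C_{ij}+C_{ji}=y_iy_j\qquad\text{for all }i\ne j.$$
This places a Popescu–Rohrlich box [PR94] between every two positions. We have $|G_r|=2^{r(r+1)/2}\le2^{r^2}$. The *view* of $g$ at position $i$ is $(y_i,C_i)$, where $C_i=(C_{ij})_{j\neq i}$ is the $i$-th row.

**Lemma 3.** *The gadget has the following properties.*

*(i) For each $i$, there is an involution of $G_r$ that flips $y_i$ and preserves the views at all other positions.*

*(ii) For any positions $i,j$ and rows $\rho_0,\rho_1,\tau_0,\tau_1$, there is $(a,b)\in\{0,1\}^2$ such that no $g\in G_r$ has view $(a,\rho_a)$ at $i$ and view $(b,\tau_b)$ at $j$.*

*Proof.* For (i), add $1$ to $y_i$, and add $y_j$ to $C_{ij}$ for each $j\ne i$. For (ii), if $i=j$, take $a\ne b$. If $i\neq j$ and all four combinations occurred, then $\rho_a(j)+\tau_b(i)=ab$ for all $a,b$. Summing these four equations gives $0=1$. ∎

Thus about $r^2$ bits of description support $r$ labels, each hidden from the other positions, while no two pairs of opposite views are shattered. The next lemma converts hidden labels into a lower bound.

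**Lemma 4.** *Let $G$ be a nonempty finite set. Suppose that for each $g\in G$, some member of $\mathcal H$ is robustly correct on examples $e_0,e_1(g),\ldots,e_N(g)$, where $e_0$ does not depend on $g$. Suppose also that for each $p\in[N]$ there is an involution $\phi_p$ of $G$ such that $e_p(\phi_pg)$ conflicts with $e_p(g)$, while $e_{p'}(\phi_pg)=e_{p'}(g)$ for $p'\ne p$. Then, for $\epsilon,\delta\le1/8$,*
$$\mathbf m_{\mathcal H,\mathcal U}(\epsilon,\delta)\ge\max\left\{\frac N{16\epsilon},\ \frac{\ln(1/(2\delta))}{4\epsilon}\right\}.$$

*Proof.* Draw $g$ uniformly. Give mass $8\epsilon/N$ to each $e_p(g)$ and the remaining mass to $e_0$. Generate the sample by drawing $m$ indices independently of $g$.

Fix these indices and the learner's randomness. If $p$ was not drawn, then $g$ and $\phi_pg$ produce the same sample. The output therefore fails on $e_p(g)$ with probability at least $1/2$.

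Let $\theta$ be the fraction of indices $p$ on which the output fails. If $m\le N/(16\epsilon)$, then
$$\mathbb E\theta\ge\tfrac12(1-8\epsilon/N)^m\ge\tfrac14.$$
Since $\theta\le1$, this gives $\mathbb P(\theta>1/8)\ge1/7>\delta$. On that event the robust error exceeds $\epsilon$, so some fixed $g$ defeats the learner.

For the second bound, give mass $2\epsilon$ to $e_1(g)$ and the rest to $e_0$. The same pairing shows that the learner fails with probability at least $\frac12(1-2\epsilon)^m\ge\frac12e^{-4\epsilon m}$. ∎

Both constructions use $\kappa$ blocks, with hypotheses $h_g$ indexed by $g=(g_1,\ldots,g_\kappa)\in G_r^\kappa$. A position is now a pair $p=(c,i)\in[\kappa]\times[r]$, and the view at $p$ is the view of $g_c$ at $i$. For every position $p$ and possible view $(b,\rho)$, create an *anchor* instance $x_{p,b,\rho}$. When the view of $g$ at $p$ is $(b,\rho)$, set $e_p(g)=(x_{p,b,\rho},b)$.

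**The multiclass construction.** Add an instance $o$ that every hypothesis labels $0$. For each position $p$ and pair of rows, add an instance $z_{p,\rho_0,\rho_1}$. Put
$$\mathcal U(x_{p,b,\rho})=\{x_{p,b,\rho}\}\cup\{z_{p,\rho_0,\rho_1}:\rho_b=\rho\},$$
and $\mathcal U(x)=\{x\}$ for all other instances.

The label space is $\{0,1\}\sqcup G_r$. If the view of $g$ at $p=(c,i)$ is $(b,\rho)$, then $h_g$ equals $b$ on $\mathcal U(x_{p,b,\rho})$, and equals $g_c$ on all other instances of position $p$.

Two anchors at the same position with opposite bits share a perturbation. By Lemma 3(i), Lemma 4 applies with $N=\kappa r$ and $e_0=(o,0)$. Moreover,
$$|\mathcal H|\le2^{\kappa r^2},\qquad|\mathcal U(x)|\le2^r,\qquad\operatorname{DS}(\mathcal H)\le\kappa.\tag{1}$$

To prove the last inequality, suppose that $\kappa+1$ instances carry a pseudo-cube (see Section 2.3). None of them is $o$, so two lie in the same block $c$. The projection onto these two is again a pseudo-cube.

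A label $g_c$ at either instance determines the label at the other, so it cannot occur in this pseudo-cube. All its labels are therefore binary, and it contains all four binary patterns. An anchor takes only one binary label, so both instances have the form $z_{p,\rho_0,\rho_1}$. This contradicts Lemma 3(ii).

**The binary construction.** Keep the anchors, and add instances $o_0,o_1$ and one instance $z_p$ per position. Let $h_g(o_b)=b$, and let $h_g(z_p)$ be the bit in the view at $p$. Let $h_g(x_{p,b,\rho})$ be $b$ if that view is $(b,\rho)$, and $1-b$ otherwise. Put
$$\mathcal U(o_b)=\{o_b\},\qquad\mathcal U(z_p)=\{z_p,o_0,o_1\},\qquad\mathcal U(x_{p,b,\rho})=\{x_{p,b,\rho},z_p,o_b\}.$$

The hypothesis $h_g$ is robustly correct exactly on the examples $(o_b,b)$ and $e_p(g)$. Among all examples of these forms, the conflicting pairs are the anchors at the same position with opposite bits. Lemma 4 again applies with $N=\kappa r$, and
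$$|\mathcal H|\le2^{\kappa r^2},\qquad\dim_{\mathcal U}(\mathcal H)\le\kappa,\qquad\operatorname{VC}(\mathcal H)\le2\kappa r.\tag{2}$$
Indeed, by Lemma 3(ii), a shattered sequence has at most one pair per block. A VC-shattered set contains no $o_b$, and it contains at most one anchor per position, because two such anchors cannot both receive their own bits.

**The upper bound in outline.** By linear programming duality, any hard problem has a distribution over samples in which many examples can be flipped to conflicting ones without changing the distribution. Suppose that $q$ examples can be flipped on average. We reveal examples one at a time and track the least possible entropy of a hypothesis that fits the unrevealed examples in the first half of the sample.

The hypothesis need not fit an example once that example has been revealed. We may therefore reveal either the example or its flip, whichever is more informative. We show that one of the two must carry $\Omega(q^2/(sn))$ bits, where $n$ is the sample size. Otherwise a short synthetic sample would distinguish examples from their flips while carrying too little information to do so. There are $\Omega(n)$ steps and only $\log|\mathcal H|$ bits, so $q^2=O(s\log|\mathcal H|)$.

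### 1.2 Further Implications

**Large label spaces.** Consider classes of Natarajan dimension at most $d$ with $|\mathcal X|,|\mathcal Y|\le K$, where $K\ge\max\{2^9,d^2\}$. For $\epsilon,\delta\le1/8$, their worst-case robust sample complexity is
$$\Theta\left(\frac{d\sqrt{\log K}+\log(1/\delta)}{\epsilon}\right),$$
whereas Occam's razor gives $d\log K$ in the numerator.

The upper bound follows from Theorem 1 and Natarajan's inequality $|\mathcal H|\le|\mathcal X|^d|\mathcal Y|^{2d}$ [Nat89]. For the lower bound, use the multiclass construction with $\kappa=d$ and $r=\lfloor\frac12\sqrt{\log K}\rfloor$. It has at most $2^{r^2}+2\le K$ labels and $1+dr(2^r+4^{r-1})\le d8^r\le K$ instances.

**Partial concept classes.** Theorem 2(a) also holds for binary partial concept classes [AHHM21], with the VC dimension in place of the DS dimension. For the lower bound, declare every label in $G_r$ undefined. For the upper bound, fill the undefined entries of each concept with a label private to that concept. A private label cannot occur in a pseudo-cube of dimension at least two, so the resulting DS dimension is at most $\max\{\operatorname{VC},1\}$.

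### 1.3 Additional Related Work

**Finite perturbation sets.** Feige, Mansour, and Schapire [FMS15] maintain multiplicative weights over the perturbations of each example. Section 3.5 uses their device with fresh examples in every round. For binary classes, Attias, Kontorovich, and Mansour [AKM22] obtain logarithmic dependence on $k$ by uniform convergence. The reduction of [MHS20] has sample complexity independent of $k$, provided that the outputs of the base learner form a VC class. Theorem 2(a) shows that in the multiclass setting, a bound on the base learner's sample complexity alone cannot give such a guarantee.

**Other multiclass problems.** Li [Li26] shows that predicting an entire autoregressive trace has sample complexity governed by the DS dimension, independently of the trace length. Robust learning also requires many predictions to be correct together, but here their number affects the rate. Pabbaraju [Pab26b] proves an $\Omega(\sqrt{\log K})$ lower bound for a different quantity, the sample compression size of classes with $K$ labels and Natarajan dimension one.

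### 1.4 Conclusion, Discussion, and Future Directions

We have determined the worst-case realizable sample complexity of robust learning in terms of shattering and class size, and, for multiclass problems, the number of perturbations. Three questions remain open.

* With $K$ labels and an unrestricted instance space, our lower bound has numerator $d\sqrt{\log K}$. The counting argument of [HS26] extends to the graph dimension, which is $O(d\log K)$ [BCHL95]. We do not close this gap.
* We do not determine the agnostic rates.
* Our learner solves a very large linear program. It would be useful to attain Theorem 1 with few calls to a robust empirical risk minimizer.

### 1.5 Organization

Section 2 gives the definitions and the results we cite. Section 3 proves the upper bounds and completes the proof of Theorem 2.

## 2 Preliminaries

### 2.1 Notation

We write $[n]=\{1,\ldots,n\}$ and $v_{\le t}=(v_1,\ldots,v_t)$. The logarithm $\log$ has base two. Shannon entropy $\operatorname{Ent}$, mutual information $I$, and relative entropy $\operatorname{KL}$ use natural logarithms. We use the Donsker–Varadhan inequality
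$$\mathbb E_P\Phi\le\operatorname{KL}(P\|P')+\ln\mathbb E_{P'}e^{\Phi}.\tag{3}$$

### 2.2 Learning Framework

To avoid questions of measurability, we take $\mathcal X$ and $\mathcal Y$ to be countable. Every $\mathcal U(x)$ is nonempty. Learners may output any classifier, and our lower bounds allow them to be randomized.

A sample is *realizable* if some $h\in\mathcal H$ is robustly correct on all of it. A learning rule makes a *leave-one-out mistake* at index $i$ if its output on the other examples is not robustly correct on the $i$-th example.

### 2.3 Combinatorial Complexity Parameters

A nonempty finite set $P\subseteq\mathcal Y^n$ is a *pseudo-cube* if, for every $u\in P$ and $i\in[n]$, some $u'\in P$ differs from $u$ exactly at coordinate $i$. The *DS dimension* [DS14] is the largest $n$ for which the restriction of $\mathcal H$ to some $n$ instances contains a pseudo-cube. The *Natarajan dimension* is defined in the same way, using only products of two-element sets. For binary labels, both equal the VC dimension.

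Given a shattered sequence of conflicting pairs, choose a common perturbation from each pair. The restriction of $\mathcal H$ to these instances contains a product of two-element sets. Hence
$$\dim_{\mathcal U}(\mathcal H)\le\operatorname{Nat}(\mathcal H)\le\operatorname{DS}(\mathcal H).$$

We use Sauer's lemma [Sau72]: a subset of $\{0,1\}^n$ of VC dimension at most $s$ has at most $\sum_{j\le s}\binom nj$ elements. The following two results are needed only for Theorem 2.

**Fact A** ([Pab26a], with the one-inclusion learner of [DS14, BCDMY22]). There is a universal constant $C_0$ such that, under the identity perturbation map, every class of DS dimension $d$ has a deterministic, permutation-invariant learning rule that makes at most $C_0d$ leave-one-out mistakes on each realizable sample.

**Fact B** ([Mon26, HS26]). Every binary class of VC dimension $d$ has $\mathbf m_{\mathcal H,\mathcal U}(\epsilon,\delta)=O((d+\log(1/\delta))/\epsilon)$, uniformly over $\mathcal U$.

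## 3 Proofs of the Main Results

In Sections 3.1–3.3, the class $\mathcal H$ is finite, $M=|\mathcal H|$, and $s=\dim_{\mathcal U}(\mathcal H)$.

**Plan of the proof.** Section 3.1 defines a learner through a linear program and describes the dual program. Section 3.2 records the only consequence of bounded shattering that we need. Section 3.3 bounds the dual value, and Section 3.4 converts this bound into a PAC guarantee. Section 3.5 treats bounded perturbation sets.

### 3.1 The Learner

The *type* of an example is the set of hypotheses that are robustly correct on it. Let $\mathcal E$ be the finite collection of nonempty types. Two types *conflict* if they are the types of some pair of conflicting examples. Conflicting types are disjoint, so no member of $\mathcal E$ conflicts with itself.

If $\mathcal I\subseteq\mathcal E$ contains no conflicting pair, then there is a classifier $f_{\mathcal I}$ that is robustly correct on every example whose type lies in $\mathcal I$. To construct it, assign the label $y$ to all of $\mathcal U(x)$ for each such example $(x,y)$. These assignments are consistent, and we extend them arbitrarily.

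Fix $n\ge1$, and let
$$\mathcal V=\{v\in\mathcal E^n:v_1\cap\cdots\cap v_n\ne\varnothing\}.$$
For $v,w\in\mathcal V$, write $v\sim_iw$ if they agree outside coordinate $i$ and the types $v_i,w_i$ conflict. Consider the following fractional version of the global one-inclusion problem of [MHS22]:
$$\begin{aligned}\text{minimize }\ &q\\ \text{subject to }\ &p_i(v)+p_i(w)\ge1&&\text{whenever }v\sim_iw,\\ &\textstyle\sum_ip_i(v)\le q&&\text{for all }v\in\mathcal V,\\ &p_i(v)\ge0&&\text{for all }i\text{ and }v.\end{aligned}\tag{4}$$
Let $q_n$ be its value. By averaging, fix an optimal solution that is invariant under permutations of the coordinates.

> **The leave-one-out learner.** Given $n-1$ examples with types $u=(u_1,\ldots,u_{n-1})$, form
> $$\mathcal I(u)=\{a\in\mathcal E:(u,a)\in\mathcal V,\ p_n(u,a)<1/2\},$$
> and return $f_{\mathcal I(u)}$.

The first constraint ensures that $\mathcal I(u)$ contains no conflicting pair. The rule is permutation-invariant. On a realizable sample with types $v$, a leave-one-out mistake at $i$ requires $p_i(v)\ge1/2$. There are therefore at most $2q_n$ such mistakes.

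**The dual program.** The dual of (4) chooses a probability distribution $\mu$ on $\mathcal V$ and weights $\pi_i(v,w)=\pi_i(w,v)\ge0$, supported on pairs $v\sim_iw$, such that $\sum_w\pi_i(v,w)\le\mu(v)$. It maximizes $\frac12\sum_{i,v,w}\pi_i(v,w)$. Fix a permutation-invariant optimal solution.

Define a Markov kernel $S_i$ that moves from $v$ to $w\neq v$ with probability $\pi_i(v,w)/\mu(v)$, and otherwise stays at $v$. If $\mu(v)=0$, it always stays. Then:

* $\mu$ is exchangeable, and permuting coordinates permutes the kernels accordingly;
* $\mu(v)S_i(v,w)=\mu(w)S_i(w,v)$;
* a move of $S_i$ changes only coordinate $i$, replacing it with a conflicting type.

Let $\alpha_i(v)=1-S_i(v,v)$. Its mean $\alpha$ under $\mu$ is the same for all $i$. Strong duality gives
$$2q_n=n\alpha.\tag{5}$$

### 3.2 Fitting Random Sides of Conflicts

For a list of types, define
$$\operatorname{opt}(b_1,\ldots,b_L)=\min_{h\in\mathcal H}|\{l:h\notin b_l\}|.$$
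Appending a type increases this quantity by zero or one.

**Lemma 5.** *Let $(a_l^0,a_l^1)$, $l\in[L]$, be conflicting pairs of types, and let $\xi$ be uniform on $\{0,1\}^L$. Then*
$$\mathbb E\operatorname{opt}(a_1^{\xi_1},\ldots,a_L^{\xi_L})\ge\frac L{18}-\frac s3.$$

*Proof.* Fix $J\subseteq[L]$. The patterns $\xi_J$ for which $\bigcap_{l\in J}a_l^{\xi_l}\ne\varnothing$ form a class of VC dimension at most $s$. By Sauer's lemma, their number is at most
$$\sum_{j\le s}\binom{|J|}j\le2^s\sum_j\binom{|J|}j2^{-j}=2^s(3/2)^{|J|}.$$
So this intersection is nonempty with probability at most $2^s(3/4)^{|J|}$. Some set $J$ of size $L-\operatorname{opt}$ has a nonempty intersection, and hence
$$\mathbb E\,8^{-\operatorname{opt}}\le\sum_{J\subseteq[L]}8^{-(L-|J|)}\,2^s(3/4)^{|J|}=2^s(7/8)^L.$$
Jensen's inequality and $\log(8/7)\ge1/6$ finish the proof. ∎

### 3.3 A Leave-One-Out Bound

**Lemma 6.** *For every $n\ge1$, we have $2q_n\le1000\sqrt{s\log M}$.*

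The proof uses an entropy decrement, as in correlation rounding [RT12]. Its last step compares retained and omitted examples, as in [HS26], through an information inequality of the kind used in [SZ20].

*Proof.* By (5), we must bound $n\alpha$. We may assume $\alpha>0$. Then some pair of types conflicts, so $s\ge1$ and $M\ge2$. The case $n=1$ is now immediate. Assume $n\ge2$, and put $\nu=\lfloor n/2\rfloor$.

① **A hypothesis about which examples and their flips reveal little.** For $0\le t\le\nu$, call a pair of random variables $(V,W)$, with $V\sim\mu$ and $W\in\mathcal H$, *$t$-admissible* if:

* $W\in V_i$ almost surely for every $t<i\le\nu$;
* $W$ is conditionally independent of $V$ given $V_{\le\nu}$.

The laws of such pairs form a nonempty compact set. Define
$$\Lambda_t=\min\{\operatorname{Ent}(W\mid V_{\le t}):(V,W)\text{ is }t\text{-admissible}\}\in[0,\ln M].$$
Telescoping over $t=0,\ldots,\lceil\nu/2\rceil-1$ gives some $t<\nu/2$ with
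$$\Lambda_t-\Lambda_{t+1}\le\gamma:=\frac{2\ln M}{\nu}.$$

Fix this $t$ and a pair $(V,W)$ attaining $\Lambda_t$. Write $T=V_{\le t}$ and $J=\{t+1,\ldots,\nu\}$, so that $|J|\ge\nu/2$. For each $i$, draw $V^{(i)}\sim S_i(V,\cdot)$ using fresh randomness. We claim that
$$I(W;V_i\mid T)\le\gamma\quad\text{and}\quad I(W;V^{(i)}_i\mid T)\le\gamma\qquad\text{for all }i\in J.\tag{6}$$

Let $V'$ be either $V$ or $V^{(i)}$, with coordinates $i$ and $t+1$ exchanged. By reversibility and exchangeability, $V'\sim\mu$. Also, $V'_{\le t}=T$, and $W\in V'_j$ for $t+1<j\le\nu$.

Keep $(V'_{\le\nu},W)$, and redraw the remaining coordinates from $\mu$ conditioned on $V'_{\le\nu}$. The resulting pair is $(t+1)$-admissible. Therefore
$$\Lambda_{t+1}\le\operatorname{Ent}(W\mid T,V'_{t+1})=\Lambda_t-I(W;V'_{t+1}\mid T).$$
The two choices of $V'$ give the two inequalities in (6).

② **A synthetic sample that distinguishes examples from their flips.** Choose $\iota$ uniformly from $J$, independently of everything else, and put $(A,A')=(V_\iota,V^{(\iota)}_\iota)$. Then $W\in A$. The types $A,A'$ conflict with probability $\alpha$ and are equal otherwise.

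Let $N=\lceil12s/\alpha\rceil\le13s/\alpha$. Given $(W,T)$, use fresh randomness to draw $N$ independent pairs $(A_l,A'_l)$ from the conditional law of $(A,A')$. For a parameter $\lambda\in[0,1/2]$, independently set $B_l=A'_l$ with probability $\lambda$, and $B_l=A_l$ otherwise. Define the polynomial
$$F(\lambda)=\mathbb E\operatorname{opt}(B_1,\ldots,B_N).$$

Every $A_l$ contains $W$, so $F(0)=0$. To bound $F(1/2)$, condition on the pairs, discard those with $A_l=A'_l$, and apply Lemma 5. The expected number of remaining pairs is $N\alpha$, so
$$F(1/2)\ge\frac{N\alpha}{18}-\frac s3\ge\frac{N\alpha}{36}.$$
By the mean value theorem, we can fix $\lambda$ with $F'(\lambda)\ge N\alpha/18$.

Write $\beta=(B_1,\ldots,B_{N-1})$ and
$$\psi(\beta;a,a')=\operatorname{opt}(\beta,a')-\operatorname{opt}(\beta,a)\in\{-1,0,1\}.$$
Differentiating with respect to each of the $N$ coin probabilities, and using symmetry, gives
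$$F'(\lambda)=N\,\mathbb E\psi(\beta;A_N,A'_N).$$
The triple $(\beta,A_N,A'_N)$ has the same law as $(\beta,A,A')$. Hence
$$\frac1{|J|}\sum_{i\in J}\mathbb E\psi(\beta;V_i,V_i^{(i)})\ge\frac\alpha{18}.\tag{7}$$

We next bound the information in $\beta$. Jointly with $(W,T)$, each $B_l$ is distributed as one of the variables in (6), selected by independent randomness. Revealing the selector shows that $I(W;B_l\mid T)\le\gamma$. Given $(W,T)$, the $B_l$ are independent of each other and of $V$. Thus
$$I(\beta;V\mid T)\le I(\beta;W\mid T)\le\sum_{l<N}I(B_l;W\mid T)\le N\gamma.\tag{8}$$

③ **Distinguishing them requires information.** For $i\in[n]$, define
$$g_i(\beta,v)=\sum_wS_i(v,w)\,\psi(\beta;v_i,w_i).$$
Then $|g_i(\beta,v)|\le\alpha_i(v)$, and (7) says that $\sum_{i\in J}\mathbb Eg_i(\beta,V)\ge|J|\alpha/18$.

For $j>\nu$, we have $\mathbb Eg_j(\beta,V)=0$. To see this, note that the law of $\beta$ given $V$ depends only on $V_{\le\nu}$, which $S_j$ preserves. Therefore
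$$\mathbb Eg_j(\beta,V)=\sum_{v,w}\mu(v)S_j(v,w)\,\mathbb E[\psi(\beta;v_j,w_j)\mid V_{\le\nu}=v_{\le\nu}].$$
Exchanging $v$ and $w$ preserves the weight and negates the conditional expectation, so the sum vanishes.

For $i\in J$, put $\Delta_i=g_i-g_{i+\nu}$. We obtain
$$\sum_{i\in J}\mathbb E\Delta_i\ge\frac{|J|\alpha}{18},\qquad\mathbb E\Delta_i^2\le2\,\mathbb E[\alpha_i(V)^2+\alpha_{i+\nu}(V)^2]\le4\alpha.\tag{9}$$

Let $P$ be the law of $(\beta,V)$. Let $P'$ be the law under which $V\sim\mu$ and $\beta$ is drawn from its conditional law given $T$ alone. Then $\operatorname{KL}(P\|P')=I(\beta;V\mid T)$.

For $i\in J$, swapping coordinates $i$ and $i+\nu$ of $V$ preserves $P'$. It negates $\Delta_i$ and fixes every other $\Delta_j$. Set
$$\Phi=\sum_{i\in J}\left(\eta\Delta_i-\frac{\eta^2\Delta_i^2}2\right),\qquad\eta=\frac1{72}.$$
Averaging over all combinations of these swaps gives
$$\mathbb E_{P'}e^\Phi=\mathbb E_{P'}\prod_{i\in J}\cosh(\eta\Delta_i)\,e^{-\eta^2\Delta_i^2/2}\le1.$$
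By (3) and (9),
$$I(\beta;V\mid T)\ge\mathbb E_P\Phi\ge|J|\alpha\left(\frac\eta{18}-2\eta^2\right)=\frac{|J|\alpha}{2592}.\tag{10}$$

④ **Comparing the two bounds.** Inequalities (8) and (10) give
$$\frac{\nu\alpha}{2\cdot2592}\le\frac{13s}{\alpha}\cdot\frac{2\ln M}{\nu}.$$
Thus $\nu\alpha\le368\sqrt{s\ln M}$. Since $n\le3\nu$, we conclude that $n\alpha\le1000\sqrt{s\log M}$. ∎

### 3.4 From Leave-One-Out to High Probability

The following conversion is due to Aden-Ali, Cherapanamjeri, Shetty, and Zhivotovskiy [ACSZ23], and was applied to the robust loss in [Mon26, HS26]. We prove the exponential-moment form that we need. Here $\mathcal H$ may be infinite.

**Lemma 7.** *Suppose a deterministic, permutation-invariant rule makes at most $q$ leave-one-out mistakes on every realizable sample. Draw $Z_1,\ldots,Z_{2j}$ independently from a realizable distribution. Let $f_t$ be the rule's output on the first $t$ examples, and let $\widehat h$ be the pointwise plurality vote of $f_j,\ldots,f_{2j-1}$. Then*
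$$\mathbb E\exp\big(jR(\widehat h)/8\big)\le e^q.$$

*Proof.* Let $X_t$ indicate that $f_t$ is not robustly correct on $Z_{t+1}$. All sums run over $j\le t<2j$.

Given $Z_{\le t}$, the mean of $e^{-X_t}$ is $1-(1-1/e)R(f_t)\le e^{-R(f_t)/2}$. Iterated conditioning gives
$$\mathbb E\exp\Big(\sum_t\big(R(f_t)/2-X_t\big)\Big)\le1.$$

Next, condition on the multiset $\{Z_1,\ldots,Z_{t+1}\}$ and on $Z_{t+2},\ldots,Z_{2j}$. This determines every $X_{t'}$ with $t'>t$. By exchangeability, the conditional mean of $X_t$ is at most $q/(t+1)\le q/j$. Removing the factors in the order $t=j,j+1,\ldots$ gives
$$\mathbb E\exp\Big(\sum_tX_t\Big)\le\big(1+(e-1)q/j\big)^j\le e^{2q}.$$

By Cauchy–Schwarz, $\mathbb E\exp(\frac14\sum_tR(f_t))\le e^q$. If the plurality vote errs at a perturbation, then at least half of the voters err there. Hence $R(\widehat h)\le\frac2j\sum_tR(f_t)$, which proves the lemma. ∎

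*Proof of Theorem 1.* Apply Lemma 7 to the learner of Section 3.1 with $j=\lfloor m/2\rfloor\ge m/3$. By Lemma 6, we may take $q=1000\sqrt{s\log|\mathcal H|}$. Markov's inequality gives
$$R(\widehat h)\le\frac{24\,(q+\ln(1/\delta))}{m}$$
with probability at least $1-\delta$. ∎

### 3.5 Bounded Perturbation Sets

**Proposition 8.** *If $\operatorname{DS}(\mathcal H)\le d$, where $d\ge1$, and $|\mathcal U(x)|\le k$ for all $x$, then*
$$\mathbf m_{\mathcal H,\mathcal U}(\epsilon,\delta)=O\left(\frac{d\log(2k)+\log(1/\delta)}\epsilon\right).$$
*The class need not be finite.*

*Proof.* Let $L=\lceil4\log(2k)\rceil$. We train classifiers $f_1,\ldots,f_L$ in order, using $2j$ fresh examples for each.

① **Training.** For an example $(x,y)$, give each $z\in\mathcal U(x)$ the weight
$$w_t(z)=2^{|\{u<t:\ f_u(z)\ne y\}|}.$$
Let $\mathcal D_t$ be the law of $(z,y)$, where $(x,y)\sim\mathcal D$ and $z$ is drawn from $\mathcal U(x)$ in proportion to $w_t$. Given the earlier rounds, $\mathcal D_t$ is realizable in the ordinary sense, and each fresh example supplies one independent draw from it.

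Train $f_t$ on these draws using Fact A and Lemma 7, with the identity perturbation map. Its ordinary error $\varepsilon_t$ under $\mathcal D_t$ satisfies
$$\mathbb E[e^{j\varepsilon_t/8}\mid\text{earlier rounds}]\le e^{C_0d}.$$
Multiplying these bounds and applying Markov's inequality gives, with probability at least $1-\delta$,
$$\sum_{t=1}^L\varepsilon_t\le\frac{8\,(LC_0d+\ln(1/\delta))}j.\tag{11}$$

② **Voting.** Return the plurality vote $\widehat h$ of $f_1,\ldots,f_L$. Fix an example $(x,y)$, and let $e_t(x,y)$ be the $w_t$-weighted fraction of $\mathcal U(x)$ on which $f_t$ errs. Round $t$ multiplies the total weight by $1+e_t(x,y)$.

If $\widehat h$ errs at some perturbation, that perturbation has final weight at least $2^{L/2}$. In this case
$$2^{L/2}\le k\exp\Big(\sum_te_t(x,y)\Big).$$
Since $k\le2^{L/4}$, it follows that $\sum_te_t(x,y)\ge L/6$. The mean of $e_t$ under $\mathcal D$ is $\varepsilon_t$. By Markov's inequality and (11),
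$$R(\widehat h)\le\frac6L\sum_t\varepsilon_t\le\frac{48\,(LC_0d+\ln(1/\delta))}{jL}.$$
Choose the least $j$ that makes the right side at most $\epsilon$. The total sample size $2jL$ has the claimed order. ∎

### 3.6 Proof of Theorem 2

*Part (a).* The upper bound follows from Proposition 8 and Theorem 1, since $\dim_{\mathcal U}(\mathcal H)\le d$.

For the lower bound with $k\ge2$, use the multiclass construction with
$$\kappa=d,\qquad r=\min\left\{\lfloor\log k\rfloor,\ \left\lfloor\sqrt{\log(M)/d}\right\rfloor\right\}\ge1.$$
By (1), it belongs to the stated family, and $N=dr\ge Q/3$. Lemma 4 gives the result.

For $k=1$, take all $2^d$ binary labelings of $d$ instances, add one instance that is always labeled $0$, and use the identity perturbation map. Lemma 4 applies with $N=d\ge Q$.

*Part (b).* The upper bound follows from Theorem 1 and Fact B. For the lower bound, use the binary construction with
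$$\kappa=s,\qquad r=\min\left\{\lfloor d/(2s)\rfloor,\ \left\lfloor\sqrt{\log(M)/s}\right\rfloor\right\}\ge1.$$
By (2), it belongs to the stated family, and $N=sr\ge Q/4$. Lemma 4 completes the proof. ∎
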